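# Reoptimization of traveling salesman tours in asymmetric metrics: an approximation scheme and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to update an optimum traveling salesman tour after a small change of the instance. Ausiello, Escoffier, Monnot and Paschos obtained ratio 4/3 for MinTSP when one node is inserted in a symmetric metric. We show that the triangle inequality alone, without symmetry, yields a polynomial-time approximation scheme for any fixed number of inserted and deleted nodes. It reaches ratio $1+\varepsilon$ in time $n^{2^{O(\varepsilon^{-1}\log \varepsilon^{-1})}}$. We also prove that ratio $1+\kappa/\log n$ is NP-hard for some constant $\kappa>0$, already for one insertion in a symmetric metric. Hence time $n^{2^{o(1/\varepsilon)}}$ is impossible unless every problem in NP is solvable in time $2^{n^{o(1)}}$. Finally, for a fixed number of insertions, we give an approximation scheme for MaxTSP with arbitrary nonnegative weights.

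## 1 Introduction

The approximability of the minimum traveling salesman problem (MinTSP) under the triangle inequality is understood much better with symmetry than without it. Symmetric instances are approximable within a ratio slightly below 3/2 [9]. For asymmetric ones, the first constant ratio is due to Svensson, Tarnawski and Végh [15], and a recent algorithm achieves about 12.26 [8]. Neither version has a polynomial-time approximation scheme (PTAS) unless P = NP [11].

In *reoptimization*, the algorithm also receives an optimum tour of a neighboring instance. In MinTSP+$k$, the instance to be solved arises from the solved one by inserting $k$ nodes, and we write MinTSP+ when $k=1$. The maximization problems MaxTSP+$k$ and MaxTSP+ are defined in the same way.

Archetti, Bertazzi and Speranza [1] proved NP-hardness for one insertion or one deletion, and obtained ratio 3/2 for both in symmetric metrics. For such metrics, Ausiello, Escoffier, Monnot and Paschos [2] obtained 4/3 for MinTSP+ and $3/2-1/(4k+2)$ for MinTSP+$k$. They conjectured that MinTSP+ has no PTAS. Monnot [13] later reached 4/3 in linear time, and we know of no better published ratio. When one distance of a symmetric metric changes, Böckenhauer et al. [5] obtain 7/5. For MaxTSP+, the paper [2] gives a PTAS in the metric case and asymptotic ratio 4/5 for general symmetric weights. Ratio 4/5 has since been achieved without any given tour [6].

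We show that MinTSP+$k$ has a PTAS for every fixed $k$ in all *directed* metrics, where only the triangle inequality is assumed (Theorem 1). The conjecture of [2] therefore fails even for asymmetric distances. The scheme extends to a fixed number of deletions and distance changes (Theorem 4). Its running time is doubly exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$, and we show that this is close to necessary: MinTSP+ in symmetric metrics is NP-hard to approximate within $1+\kappa/\log n$ (Theorem 2). For MaxTSP+$k$ with fixed $k$ and arbitrary nonnegative weights, we obtain ratio $1-\varepsilon$ (Theorem 3).

The closest work in technique is Li's reduction of asymmetric path TSP to asymmetric TSP [12], which follows the symmetric reduction of Traub, Vygen and Zenklusen [16]. The dynamic program over unions of intervals of a known solution, the bound for nested cuts, and the idea of paying for additional crossings with the length of the cut arcs all appear in [12]. Lemmas 1–3 below are versions of these tools. Li calls an $\alpha$-approximation oracle, with $\alpha>1$, on many subinstances. His basic accounting allows a number of crossings that is doubly exponential in $1/\varepsilon$, and he lowers it by using the slack $\alpha-1$. Here there is neither an oracle nor such slack. We instead exchange parts of the old and new optimum tours, and Lemmas 4 and 5 keep the number of crossings singly exponential. Exchanging parts of two optima and averaging over rounds was used by Bilò [4] for Steiner tree reoptimization.

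Section 2 contains the definitions and the algorithm. Section 3 treats insertions for MinTSP, first the scheme and then the lower bound. Section 4 deals with MaxTSP, Section 5 with deletions, and Section 6 lists open questions. The proofs of Lemmas 1, 2, 3 and 6 are in the appendix.

## 2 Preliminaries

We first define the problems and then the family of tours that our algorithm searches.

An instance is a finite node set with lengths $d(u,v)\ge0$ on ordered pairs, where $d(v,v)=0$. It is a *directed metric* if $d(u,w)\le d(u,v)+d(v,w)$ for all $u,v,w$. Symmetric metrics are a special case. A *tour* is a directed Hamiltonian cycle.

Sets of arcs are multisets. We write $d(F)$ for the total length of $F$, and $F[U]$ for its arcs with both ends in $U$. Connectivity always ignores directions. The *excess* of a node is its outdegree minus its indegree, and $F$ is *balanced* if every excess is zero.

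A connected, balanced, spanning multigraph can be *shortcut* to a tour by following an Euler circuit and skipping repeated nodes. In a directed metric this does not increase the length. It does not increase the number of arcs entering any set $U$ either, since an arc that enters $U$ replaces a walk that enters $U$.

**Definition 1 (MinTSP+$k$, MaxTSP+$k$).** *The input consists of an initial instance on $V$, an optimum tour $A$ for it, and a final instance on $V\cup Y$, where $Y$ is a set of $k\ge1$ new nodes. The two instances agree on $V$. The goal is a shortest (resp. longest) tour of the final instance.*

**Definition 2 (MinTSP$\pm k$).** *The input consists of an initial instance on $V\cup X$, a shortest tour $A$ for it, and a final instance on $V\cup Y$. The sets $V,X,Y$ are disjoint, $|X|+|Y|=k\ge1$, and the instances agree on $V$. The goal is a shortest tour of the final instance.*

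The final instance has $n$ nodes, and $B$ denotes an optimum tour for it. We assume $|V|\ge3$, since otherwise enumeration suffices. Throughout, $0<\varepsilon\le1/2$ and $\log$ has base 2. Running times count arithmetic operations.

**Definition 3 (Splitting, close tours).** *A splitting of a nonempty set $U$ is a rooted binary tree of nonempty sets with root $U$, in which every inner set is the disjoint union of its two children. A tour $T$ is $K$-close to a tour $R$ on the same nodes if the node set has a splitting into singletons, each of whose sets is entered at most $K$ times by $T$ and at most $K$ times by $R$.*

**Lemma 1.** *Given a tour $R$ and an integer $K\ge1$, one can find in time $n^{O(K)}$ a tour at least as short as every tour that is $K$-close to $R$.*

From now on, $R$ is the tour of the final instance obtained from $A$ by skipping the nodes of $X$ and inserting those of $Y$ consecutively at an arbitrary place. Our algorithm for MinTSP is a single application of Lemma 1 to $R$.

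## 3 Reoptimizing minimum TSP when nodes are inserted

We first show that some tour of length at most $(1+\varepsilon)d(B)$ is $K$-close to $R$, where $K$ depends only on $k$ and $\varepsilon$. We then show that the resulting dependence on $\varepsilon$ cannot be improved much, even for one node.

### 3.1 An approximation scheme for $k$ insertions

**Theorem 1.** *In directed metrics, MinTSP+$k$ is approximable within ratio $1+\varepsilon$ in deterministic time $n^{O(K)}$, where*
$$K=k\left(\frac{\log (2k)}{\varepsilon}\right)^{O(1/\varepsilon)}.$$
*If the given tour is only $\rho$-approximate, the same algorithm has ratio $(1+\varepsilon)\rho$.*

The plan is to partition $V$, use $A$ inside the parts, and use $B$ between them. The opposite combination is a candidate for the initial instance, so once repaired to a tour it cannot beat $A$. If both combinations can be repaired cheaply, the first is therefore almost as short as $B$. The difficulty is that the repairs require walks against the direction of travel, which can be very long in a directed metric.

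For later use, we work in the setting of Definition 2, with both instances directed metrics, and we do not yet assume that $A$ is optimum. Let $G=A+B$. This multigraph is balanced. For $U\subseteq V$, let $\delta(U)$ be the number of arcs of $G$ entering $U$, which is also the number leaving $U$. Put
$$c(U)=d(G[U]),\qquad \operatorname{diam}(U)=\max_{u,v\in U}d(u,v).$$
We have $\delta(V)\le k$. Since $X\cup Y\ne\emptyset$, we also have $\delta(U)\ge1$ for every nonempty $U\subseteq V$. The *width* of a splitting is the largest value of $\delta$ on its sets.

**Lemma 2.** *Let $\emptyset\ne S_1\subsetneq\dots\subsetneq S_p\subsetneq U\subseteq V$. Suppose that, for each $j$, at most $g$ arcs of $G$ go from $S_j$ to $U\setminus S_j$. Then $U$ has a splitting of width at most $\delta(U)+2g$ with leaves $S_1,\ S_2\setminus S_1,\ \dots,\ U\setminus S_p$.*

**Lemma 3.** *Let $\emptyset\ne U\subseteq V$ and let $Q>\delta(U)$ be an integer. Then $U$ has a splitting of width at most $Q$ whose leaves $P$ satisfy*
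$$\sum_P\operatorname{diam}(P)\le\frac{2\ln Q+1}{Q-\delta(U)}\,c(U).$$

The next lemma supplies the return walks, using only arcs inside the set being split.

**Lemma 4.** *Let $\emptyset\ne U\subseteq V$. There are a splitting of $U$ of width at most $3\delta(U)$ and a circulation $z$ on $G[U]$ with values in $\{0,1,2\}$ such that, for every leaf $W$, the graph $(W,G[W])$ is connected and $z\ge1$ on all its arcs.*

*Proof.* Among the circulations on $G[U]$ with values in $\{0,1,2\}$, choose $z$ with the fewest zero arcs. Build a residual graph on $U$, to which each arc $e=(u,v)$ contributes:

- an arc $(u,v)$ of cost $-1$, if $z(e)=0$;
- an arc $(u,v)$ of cost $0$ and an arc $(v,u)$ of cost $1$, if $z(e)=1$;
- an arc $(v,u)$ of cost $0$, if $z(e)=2$.

Augmenting by one unit along a simple cycle of negative cost would reduce the number of zero arcs. So there is no such cycle. Hence there is a potential $\pi$ with $\pi(y)\le\pi(x)+\mathrm{cost}(x,y)$ on every residual arc $(x,y)$. For each arc $e=(u,v)$ of $G[U]$, this gives
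$$\pi(v)>\pi(u)\Rightarrow z(e)=2,\qquad \pi(v)=\pi(u)\Rightarrow z(e)\ge1,\qquad \pi(v)<\pi(u)\Rightarrow z(e)\le1. \tag{1}$$

Consider a set $S=\{v\in U:\pi(v)\le s\}$. Let $f$ be the number of arcs from $S$ to $U\setminus S$, and $f'$ the number in the other direction. Flow conservation and (1) give $2f\le f'$. Moreover $f'\le\delta(S)\le\delta(U)+f$, where the last step counts the arcs leaving $S$. Thus $f\le\delta(U)$.

By Lemma 2, $U$ has a splitting of width at most $3\delta(U)$ into the classes of equal potential. By (1), $z\ge1$ inside each class. Finally, detach the connected components of each class one at a time. A union of components has no more entering arcs than its class, so the width does not grow. □

A circulation that covers every arc of a part is too long to serve as a repair. We now thin it, so that it passes only a few times through each set of a finer partition.

**Lemma 5.** *Let $H$ be a connected directed multigraph on a set $W$ that is partitioned into cells. Let $I\subseteq W$ be nonempty and contain every node of nonzero excess, and suppose that the positive excesses sum to at most $p$. Then there is a multigraph $H'$ on $W$ such that:*

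1. *every node has the same excess in $H'$ as in $H$;*
2. *all of $I$ lies in one component of $H'$;*
3. *the arcs of $H'$ between different cells form a submultiset of $H$;*
4. *$H'$ has at most $4(p+|I|)$ arcs inside each cell (these need not belong to $H$).*

*Proof.* Contract the cells and discard loops. Call a cell *marked* if it meets $I$. Let $F$ be a minimal submultiset of the remaining arcs that preserves the excess of every cell and connects all marked cells. Decompose $F$ into at most $p$ simple directed paths and some simple directed cycles.

Fix a cell $P$, and let $C_1,\dots,C_m$ be the cycles of the decomposition through $P$. We claim that $m\le|I|$. If $m\ge1$, then $P$ is in the component of the marked cells, since otherwise $C_1$ could be deleted. From each marked cell, follow an undirected path of $F$ towards $P$ until it first meets some $C_j$, and then follow $C_j$ to $P$. This route uses arcs of at most one of $C_1,\dots,C_m$. If $m>|I|$, some $C_j$ is used by no route and can be deleted, contradicting minimality. This proves the claim, and so at most $2(p+|I|)$ arcs of $F$ are incident with $P$.

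Now undo the contraction. Choose a hub in each cell, and let $\hat v$ be the hub of the cell containing $v$. Form $H'$ from $F$ as follows, omitting loops.

- For each arc $(u,v)$ of $F$, add $(\hat u,u)$ and $(v,\hat v)$.
- For each $v\in I$, with excess $b$ in $H$, add $1+\max(b,0)$ copies of $(v,\hat v)$ and $1+\max(-b,0)$ copies of $(\hat v,v)$.

Every node other than a hub now has the required excess. So does every hub, because the total excess of its cell is correct. Each arc of $F$ has been extended to a walk between hubs, and each node of $I$ is joined to its hub. This gives property 2. Property 3 holds by construction. Finally, a cell receives at most $2(p+|I|)+2p+2|I|$ arcs. □

We can now carry out the exchange. For an integer $\ell\ge1$, define
$$\theta=20\big(\ell\lceil\log (2k)\rceil\big)^3,\qquad K=11k\theta^\ell. \tag{2}$$

**Proposition 1.** *There are a tour $T$ of the final instance that is $K$-close to $R$ and a tour $T'$ of the initial instance such that*
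$$d(T)+d(T')\le d(A)+d(B)+\frac{178}{\ell}\,c(V).$$

*Proof.* **Step 1: the partitions.** Put $q_i=k\theta^i$ and $x=\ell\lceil\log(2k)\rceil$. Since $\ln\theta\le3+3\ln x\le3x$, we have, for $0\le i<\ell$,
$$\ell\,(2\ln q_{i+1}+1)\le\ell(2\ln k+1)+2\ell^2\ln\theta\le2x+6x^3\le\theta-3. \tag{3}$$

We build successively finer partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots,\mathcal P_\ell$ of $V$, where $\mathcal P_i$ is the set of leaves of a splitting of width at most $q_i$. Given $\mathcal P_i$, apply Lemma 4 to each of its members. This gives a partition $\mathcal W_i$ whose members have $\delta\le3q_i$. Let $z_i$ be the sum of the circulations obtained, extended by zero to all of $G$. Then apply Lemma 3 with $Q=q_{i+1}$ to each member of $\mathcal W_i$, and let $\mathcal P_{i+1}$ consist of the resulting leaves. By (3),
$$q_i\sum_{P\in\mathcal P_{i+1}}\operatorname{diam}(P)\le\frac{2\ln q_{i+1}+1}{\theta-3}\,c(V)\le\frac{c(V)}{\ell}. \tag{4}$$

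Let $E_i$ consist of the arcs of $G$ whose ends lie in the same member of $\mathcal P_i$ but in different members of $\mathcal P_{i+1}$. These are disjoint subsets of $G[V]$, so we can fix $i<\ell$ with
$$d(E_i)\le c(V)/\ell. \tag{5}$$
Write $q=q_i$, $Q=q_{i+1}$ and $z=z_i$. Call the members of $\mathcal W_i$ *blocks* and those of $\mathcal P_{i+1}$ *cells*.

**Step 2: the repair.** Let $A_{\rm in}$ and $B_{\rm in}$ be the arcs of $A$ and $B$ that lie inside a block, and let $A_{\rm out}$ and $B_{\rm out}$ be their other arcs. Identifying multisets with multiplicity vectors, put
$$J_0=2z+B_{\rm in}-A_{\rm in}.$$
Since $z\ge1$ inside blocks, all multiplicities lie between 0 and 5, and they are positive inside blocks. Furthermore, $B_{\rm out}+A_{\rm in}+J_0=B+2z$ is balanced.

Fix a block $W$. Let $I_W$ be the set of its nodes that are incident with an arc of $G$ entering or leaving $W$. Then $1\le|I_W|\le2\delta(W)\le6q$. The multigraph $J_0[W]$ is connected on $W$ by Lemma 4. It is the restriction to $W$ of the signed circulation $2z+B-A$, whose values have absolute value at most 5. Its excesses therefore vanish outside $I_W$, and their absolute values sum to at most $10\delta(W)$. So its positive excesses sum to at most $5\delta(W)\le15q$.

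For every block $W$, replace $J_0[W]$ by the multigraph given by Lemma 5 with $I=I_W$. The resulting multiset $J$ has the same excesses as $J_0$, and:

(a) its arcs between different cells are copies of arcs of $E_i$, at most five of each;

(b) it has at most $4(15q+6q)=84q$ arcs inside each cell.

By (4) and (5), $d(J)\le89\,c(V)/\ell$.

**Step 3: the two tours.** The multigraph $M=B_{\rm out}+A_{\rm in}+J$ on $V\cup Y$ is balanced. We check that it is connected. Following $A$ from any node of a block $W$, we reach $I_W$ using only arcs of $A_{\rm in}$. Indeed, either $A$ leaves $W$, which it does from a node of $I_W$, or it visits all of $W$ without leaving. Since $J$ connects $I_W$, each block lies in one component of $M$. The arcs of $B_{\rm out}$ connect the blocks and the nodes of $Y$ to one another. Let $T$ be a shortcut of $M$.

Repeat Step 2 with $A$ and $B$ interchanged, keeping the same blocks, cells and circulation. This gives $J'$ with $d(J')\le89\,c(V)/\ell$ such that $A_{\rm out}+B_{\rm in}+J'$ is connected and balanced on $V\cup X$. Let $T'$ be a shortcut of it. All arcs of $A_{\rm in}$, $B_{\rm in}$, $J$ and $J'$ lie in $V$, where the two instances agree. Adding the two lengths gives the stated inequality.

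**Step 4: closeness.** We split $V\cup Y$ into singletons in three stages. It suffices to count the entering arcs of $M$ in place of those of $T$.

First, detach the nodes of $Y$ one at a time. Each set that occurs is a singleton or misses at most $k$ nodes, so any tour enters it at most $k$ times.

Second, use the splitting of $V$ into cells from Step 1. Each of its sets is a union of cells and has $\delta\le Q$. By (a), $M$ enters it at most $6Q$ times.

Third, detach the nodes of each cell $P$ one at a time in the cyclic order of $A$. Each set $U$ that occurs is the intersection of $P$ with an interval of $A$, so at most one arc of $A[P]$ enters $U$. Inside $P$, the multigraph $M$ consists of $A[P]$ and $J[P]$. By (b), $M$ enters $U$ at most $6Q+84q+1$ times. This is at most $11Q$, because $Q\ge20q$.

The tour $A$ enters each set of the last two stages at most $Q+1$ times, and hence $R$ enters it at most $Q+2$ times. As $11Q\le K$, the tour $T$ is $K$-close to $R$. □

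*Proof of Theorem 1.* Let $\mathrm{opt}_0$ be the optimum value of the initial instance, and put $\eta=d(A)-\mathrm{opt}_0$. Since $d(T')\ge\mathrm{opt}_0$, Proposition 1 gives
$$d(T)\le d(B)+\eta+\frac{178}{\ell}\,c(V). \tag{6}$$
Here $X=\emptyset$, so skipping $Y$ in $B$ shows that $\mathrm{opt}_0\le d(B)$. Thus $c(V)\le d(A)+d(B)\le2(d(B)+\eta)$.

Take $\ell=\lceil356/\varepsilon\rceil$ and $K$ as in (2). Lemma 1 then returns a tour of length at most $(1+\varepsilon)(d(B)+\eta)$. If $A$ is optimum, then $\eta=0$. If $A$ is $\rho$-approximate, then $\eta\le(\rho-1)d(B)$. □

**Corollary 1.** *Fix $k$. In directed metrics, MinTSP+$k$ has a PTAS with running time $n^{2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}}$. For every fixed $\beta>0$, it is approximable within $1+O(\log\log n/\log n)$ in time $2^{O(n^\beta)}$.*

*Proof.* The first claim is Theorem 1 for fixed $k$. For the second, take $\varepsilon=C\log\log n/\log n$, with the constant $C$ large enough that $K\le n^{\beta/2}$ for all large $n$. □

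### 3.2 A lower bound for one insertion

The second ratio in Corollary 1 is close to the point where NP-hardness begins. To show this, we let the new node trigger a binary tree of implications, whose leaves activate the clauses of a hard formula. Each level of the tree has constant total weight, so stopping a constant fraction of the implications has constant cost wherever it is done. The next lemma records the outcome.

**Lemma 6.** *There is a constant $\gamma>0$ for which the following problem is NP-hard. The input is an undirected graph $H$ on $n$ nodes, a node $v^*$, a Hamiltonian cycle of $H-v^*$, and node weights $\omega$. The weights are powers of 2 in $[1/(2n),1]$, they sum to $O(\log n)$, and the weights of adjacent nodes differ by a factor of at most 2. One must distinguish between two cases:*

- *$H$ is Hamiltonian;*
- *in every cyclic order of the nodes, the nodes that are not adjacent in $H$ to both their predecessor and their successor have total weight at least $\gamma$.*

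**Theorem 2.** *There is a constant $\kappa>0$ such that approximating MinTSP+ within ratio $1+\kappa/\log n$ is NP-hard, even in symmetric metrics.*

*Proof.* Take an input from Lemma 6. For distinct nodes $u,v$, define
$$d(u,v)=\omega(u)+\omega(v)+p(u,v),\qquad p(u,v)=\begin{cases}0&\text{if }uv\in H,\\ \max\{\omega(u),\omega(v)\}&\text{otherwise.}\end{cases}$$
In both cases $\omega(u)\le2\omega(v)+p(u,v)$. For distinct $u,v,w$, it follows that
$$p(u,w)\le\max\{\omega(u),\omega(w)\}\le2\omega(v)+p(u,v)+p(v,w),$$
which is the triangle inequality for $d$.

The length of a tour is twice the weight of its nodes plus the sum of its penalties $p$. So the given Hamiltonian cycle is an optimum tour on the nodes other than $v^*$, and we have a valid input for MinTSP+.

Let $\Omega=O(\log n)$ be the total weight. In the first case of Lemma 6, the final optimum is $2\Omega$. In the second case it is at least $2\Omega+\gamma/2$, because the penalty of a non-edge is at least half the total weight of its ends. For small enough $\kappa$, ratio $1+\kappa/\log n$ separates the two cases. □

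**Corollary 2.** *In symmetric metrics, MinTSP+ has no approximation scheme with running time $2^{O(1/\varepsilon)}n^{O(1)}$ unless P = NP. It has none with running time $n^{2^{o(1/\varepsilon)}}$ unless every problem in NP is solvable in time $2^{n^{o(1)}}$.*

*Proof.* For $\varepsilon=\kappa/\log n$, these running times become $n^{O(1)}$ and $2^{n^{o(1)}}$. □

## 4 Reoptimizing maximum TSP when nodes are inserted

For maximization, the same exchange works without the triangle inequality. The repair is now free, since completing disjoint paths to a tour cannot decrease their weight. We choose the place of the exchange by averaging over breadth-first layers, as in Baker's technique [3].

**Theorem 3.** *For arbitrary nonnegative weights, symmetric or not, MaxTSP+$k$ is approximable within ratio $1-\varepsilon$ in time $n^{k\,2^{O(1/\varepsilon)}}$.*

*Proof.* Let $\ell=\lceil3/\varepsilon\rceil$. If $|V|\le5^\ell k$, enumerate all tours. Otherwise, try every set $S$ with $Y\subsetneq S\subseteq V\cup Y$ and $|S|\le5^\ell k$, together with every ordering of $S$. For each choice, form a tour that visits $S$ in this order and then the paths of $A[V\setminus S]$ one after another. Return the heaviest tour found.

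For the analysis, put $S_0=Y$, and obtain $S_{j+1}$ from $S_j$ by adding all its neighbors in $A+B$. Then $|S_j|\le5^jk$. Let $C_j$ consist of the arcs of $A+B$ with exactly one end in $S_j$. These sets are disjoint, because an arc of $C_j$ has both ends in $S_{j+1}$.

Inserting $Y$ in place of a lightest arc of $A$ shows that $d(A)\le2d(B)$. Hence some $j\in\{1,\dots,\ell\}$ satisfies $d(C_j)\le3d(B)/\ell\le\varepsilon d(B)$. The set $S=S_j$ contains some but not all nodes of $V$. Therefore each of
$$F=B[S]+A[V\setminus S],\qquad F'=A[S\cap V]+B[V\setminus S]$$
is a union of node-disjoint paths. Since $F'$ extends to a tour on $V$, we have $d(F')\le d(A)$. Consequently
$$d(F)=d(A)+d(B)-d(C_j)-d(F')\ge(1-\varepsilon)d(B).$$
One of the tours tried contains $F$. □

## 5 Node deletions and distance changes

Proposition 1 already allows deleted nodes. The one new difficulty is that $A$ may be much longer than $B$. However, the error term involves only the part of $A$ inside $V$, and this part can be bounded.

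**Theorem 4.** *If both instances are directed metrics, MinTSP$\pm k$ is approximable within ratio $1+\varepsilon$ in time $n^{(k/\varepsilon)^{O(k/\varepsilon)}}$.*

*Proof.* Let $\tau$ be the length of a shortest tour on $V$. Then $\operatorname{diam}(V)\le\tau\le d(B)$. We claim that $d(A[V])\le(|X|+1)\tau$.

This is clear if $X=\emptyset$. Otherwise $A[V]$ consists of at most $|X|$ paths. In $A$, replace each nontrivial one by the arc from its first node to its last, and add a shortest tour on $V$. The result is connected and balanced on $V\cup X$. Since $A$ is optimum,
$$d(A)\le d(A)-d(A[V])+(|X|+1)\tau,$$
which proves the claim.

Hence $c(V)\le(k+2)d(B)$. Apply (6) with $\eta=0$ and $\ell=\lceil178(k+2)/\varepsilon\rceil$, and then Lemma 1. □

Changing any of the distances at one node amounts to deleting that node and inserting a new copy of it. This gives the following consequence.

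**Corollary 3.** *MinTSP reoptimization has a PTAS when both instances are directed metrics on the same nodes and every changed distance involves one of a fixed number of nodes.*

## 6 Conclusion

An optimum tour can be updated almost optimally after a fixed number of node changes, provided that the triangle inequality holds. Symmetry is not needed. For MinTSP the triangle inequality cannot be dropped unless P = NP [2, Theorem 2], whereas for MaxTSP under insertions it can.

The constants make the scheme for MinTSP impractical, and two questions about its running time remain open. The first is the factor $\log(1/\varepsilon)$ between the top exponents in Corollaries 1 and 2. The second is whether directed metrics allow a running time of the form $f(k,\varepsilon)\,n^{O(1)}$. Theorem 2 restricts the function $f$ but does not exclude such a scheme.

## Appendix

### Proof of Lemma 1

We may assume $K\le n$. A *state* is a pair $(U,\Pi)$. Here $U$ is a nonempty proper set of nodes that $R$ enters at most $K$ times, and $\Pi$ is a set of at most $K$ ordered pairs of nodes of $U$. Such a set $U$ is a union of at most $K$ intervals of $R$, so the states can be listed in time $n^{O(K)}$. A *solution* of the state is a partition of $U$ into directed paths, possibly single nodes, whose pairs of first and last nodes form $\Pi$.

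We store at most one solution per state, starting with the trivial solutions for singletons and proceeding by increasing $|U|$. To treat $U$, try all pairs of states with stored solutions whose sets partition $U$. For each pair, try all ways of adding at most $2K$ arcs from last nodes to first nodes. Whenever the result is a solution of a state on $U$, keep it if it is the shortest so far. Treat the full node set in the same way, keeping the shortest result that is a tour. This takes time $n^{O(K)}$.

Let $T$ be $K$-close to $R$, and consider a splitting that witnesses this. For each proper set $U$ in it, $T[U]$ is a solution of a state. Whether a combination is valid, and which state it solves, depend only on the two states and the added arcs. By induction up the splitting, the stored solution for the state of $T[U]$ therefore has length at most $d(T[U])$. At the root we obtain a tour of length at most $d(T)$. □

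### Proof of Lemma 2

Split $U$ into $S_p$ and $U\setminus S_p$, and split each $S_j$ with $j>1$ into $S_{j-1}$ and $S_j\setminus S_{j-1}$. Counting leaving arcs gives $\delta(S_j)\le\delta(U)+g$. Counting entering arcs gives $\delta(U\setminus S_j)\le\delta(U)+g$. The sets $S_j$ and $U\setminus S_{j-1}$ have union $U$, so submodularity of $\delta$ gives
$$\delta(S_j\setminus S_{j-1})\le\delta(S_j)+\delta(U\setminus S_{j-1})-\delta(U)\le\delta(U)+2g.\qquad\square$$

### Proof of Lemma 3

We use induction on $|U|$. Put $r=Q-\delta(U)$, $\Lambda=2\ln Q+1$, $c=c(U)$ and $\Delta=\operatorname{diam}(U)$. If $\Delta\le\Lambda c/r$, take $U$ as the only leaf. This covers singletons.

Otherwise choose $x,y\in U$ with $d(x,y)=\Delta$. For $0\le s<\Delta$, let $S_s=\{v\in U:d(x,v)\le s\}$. These sets are nested, contain $x$, and do not contain $y$. Let $f(s)$ be the number of arcs of $G$ from $S_s$ to $U\setminus S_s$. For integers $g\ge0$, put
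$$F(g)=\int_{\{s\,:\,f(s)\le g\}}f(s)\,ds.$$
An arc $(u,v)$ of $G[U]$ is counted in $f(s)$ exactly when $d(x,u)\le s<d(x,v)$. By the triangle inequality, this range has length at most $d(u,v)$. Thus $F(g)$ is at most the total length of the arcs of $G[U]$ that leave some $S_s$ with $f(s)\le g$. In particular, $F(g)\le c$.

Call $g$ *good* if $g<r/2$, some $s$ has $f(s)\le g$, and $F(g)\ge2gc/r$. Suppose that no $g$ is good. Then $f(s)\ge1$ for all $s$, since otherwise $0$ would be good. Also $F(g)\le\min\{c,\,2gc/r\}$ for every $g\ge1$. Using $\sum_{g\ge j}\frac1{g(g+1)}=\frac1j$, we obtain
$$\Delta=\sum_{g\ge1}\frac{F(g)}{g(g+1)}\le\frac{2c}{r}\sum_{g=1}^{r-1}\frac1{g+1}+\frac cr\le\frac{(2\ln r+1)\,c}{r}\le\frac{\Lambda c}{r},$$
a contradiction.

So let $g$ be good, and apply Lemma 2 to the distinct sets $S_s$ with $f(s)\le g$. The resulting splitting has width at most $\delta(U)+2g<Q$. Its leaves $U_j$ are proper subsets of $U$ and satisfy
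$$Q-\delta(U_j)\ge r-2g,\qquad\sum_jc(U_j)\le c-F(g)\le\frac{r-2g}{r}\,c.$$
Split each $U_j$ by induction. The final leaves have total diameter at most $\Lambda\sum_jc(U_j)/(r-2g)\le\Lambda c/r$. □

### Proof of Lemma 6

We use the following form of the PCP theorem [7]. Consider 3-CNF formulas in which each variable occurs in five clauses and no clause repeats a variable. For some constant $\gamma_0>0$, it is NP-hard to distinguish the satisfiable ones from those for which every assignment violates at least a $\gamma_0$ fraction of the clauses. Let $\varphi$ be such a formula, with clauses $C_1,\dots,C_m$, and let $h=\lceil\log m\rceil$.

**A weighted formula.** Take a complete binary tree of depth $h$ and distinct leaves $u_1,\dots,u_m$. Introduce a variable $y_u$ for each tree node $u$. The formula $\psi$ has the following clauses:

- the *root clause* $(y_{\rm root})$, which belongs to the root;
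- the clause $(\neg y_{u'}\vee y_u)$ for each tree node $u$ with parent $u'$, which belongs to $u$;
- the clause $(\neg y_{u_j}\vee C_j)$ for $j=1,\dots,m$.

If $u$ has depth $i$, give $y_u$ and the clause belonging to $u$ weight $2^{-i}$. All other variables and clauses get weight $2^{-h}$. The total weight is $O(h)$, and each variable occurs in at most five clauses. If $\varphi$ is satisfiable, then so is $\psi$. In any case, setting all $y_u$ to false satisfies every clause except the root clause.

**A digraph.** We apply the textbook reduction to directed Hamiltonicity [14], and add weights. For a variable with $t$ occurrences, the digraph $D$ has a *row*
$$e,\ s_0,\ a_1,\ b_1,\ s_1,\ \dots,\ a_t,\ b_t,\ s_t,\ e',$$
with arcs in both directions between consecutive vertices. Each clause $C$ of $\psi$ is also a vertex. If the $j$th occurrence of the variable is in $C$, add the arcs $a_j\to C\to b_j$ when it is positive, and $b_j\to C\to a_j$ when it is negative. Rows and clause vertices inherit their weights from $\psi$.

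Number the rows $1,\dots,N$ by nonincreasing weight, and add vertices $g_0,\dots,g_N$. Add arcs from $g_{i-1}$ to both ends of row $i$, and from both ends of row $i$ to $g_i$. Give $g_0$ weight 1, and give $g_i$ the weight of row $i$. Finally, add a directed path from $g_N$ to $g_0$ through $h+1$ new vertices of weights $2^{-h},\dots,1/2,1$. Adjacent weights differ by a factor of at most 2, and the total weight is $O(h)$.

An assignment defines a cycle through all vertices other than the clause vertices. This cycle traverses a row from left to right if its variable is true, and from right to left otherwise. Each satisfied clause can be added by a detour at one of its true literals. Let $v^*$ be the vertex of the root clause. We can thus construct a Hamiltonian cycle of $D-v^*$, and $D$ is Hamiltonian if $\varphi$ is satisfiable.

**The graph $H$.** As in [10], replace each vertex $v\ne v^*$ by an undirected path $v^-v^\circ v^+$, whose three nodes have the weight of $v$. Keep $v^*$ as a single node, which serves as both $(v^*)^-$ and $(v^*)^+$. Replace each arc $(u,v)$ by the edge $u^+v^-$.

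The cycles above become Hamiltonian cycles of $H-v^*$ and of $H$, respectively. The number of nodes satisfies $m\le n=O(m)$, so the weights have the properties stated in the lemma.

**Soundness.** Suppose that every assignment violates at least $\gamma_0m$ clauses of $\varphi$. Let $T$ be a cyclic order of the nodes of $H$, viewed as an undirected cycle. Call a vertex of $D$ *damaged* if one of its nodes is incident with an edge of $T$ that is not in $H$. Call an arc $(u,v)$ of $D$ *used* if $u^+v^-\in T$.

An undamaged vertex has exactly one used entering arc and one used leaving arc. This holds because $v^\circ$, and likewise $v^*$, has only two neighbors in $H$. Moreover, two undamaged row vertices cannot be joined by used arcs in both directions, since $T$ would then contain a cycle on six nodes.

Call a row *intact* if it has no damaged vertex. In an intact row, each $s_j$ is entered from one of its two neighbors and left towards the other. So it is traversed either rightwards or leftwards.

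Consider a positive occurrence in an intact row, with consecutive vertices $s,a,b,s'$ and clause $C$. The only arcs entering $a$ come from $s$ and $b$, and the only arcs leaving $b$ go to $a$ and $s'$. Hence
$$(s,a)\text{ is used}\iff(b,a)\text{ is not used}\iff(b,s')\text{ is used}.$$
So $s$ and $s'$ have the same direction. If this direction is leftwards, then $(a,s)$ is used, and therefore $(a,C)$ is not. A negative occurrence is the mirror image.

Each intact row thus has a single direction. Set its variable to true exactly when this direction is rightwards, and set the other variables arbitrarily. Suppose that a clause vertex is undamaged and that the rows of all its variables are intact. Then its used entering arc comes from a true literal, so the clause is satisfied.

Following the implications from the root to $u_j$, we see that $C_j$ is satisfied unless there is a damaged vertex in one of these places:

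- the row or the clause of a tree node on the path from the root to $u_j$;
- the clause $(\neg y_{u_j}\vee C_j)$;
- the row of a variable of $C_j$.

A tree node of depth $i$ has $2^{h-i}$ leaves in its subtree, and a variable of $\varphi$ occurs in five clauses. So a damaged vertex of weight $\omega$ accounts for at most $5\cdot2^h\omega$ indices $j$. At least $\gamma_0m$ clauses of $\varphi$ are violated, and $2^h<2m$. The damaged vertices therefore have total weight at least $\gamma_0/10$, and the lemma holds with $\gamma=\gamma_0/10$. □
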